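# RELAXATION OF AUTONOMOUS INTEGRAL FUNCTIONALS WITH BOREL NON-COERCIVE INTEGRAND UNDER CONDITIONS ON THE BIPOLAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Borel function $L:\mathbb R^N\times\mathbb R^N\to(-\infty,+\infty]$ we compare the infima of
$$F(y)=\int_a^bL(y,y')\,dt\qquad\text{and}\qquad F^{**}(y)=\int_a^bL^{**}(y,y')\,dt$$
over the absolutely continuous curves with given end points. Suppose that the bipolar of $L^++|\xi|$ is locally bounded, as happens when $L$ is bounded above on compact sets. We prove that $\inf F=\inf F^{**}$ if $L^{**}$ is upper semicontinuous in $x$ or, more generally, satisfies a mean value inequality. No continuity of $L$ in either variable and no growth from below are required. For $N=1$ and $L$ of at least linear growth, our condition is also necessary for the equality to hold for all boundary data. Under the same two hypotheses and Cellina's growth condition, minimizers of finite energy are Lipschitz.

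**Mathematics Subject Classification.** 49J45, 49N60.

**Keywords and phrases.** Relaxation, Borel Lagrangian, non-coercive, Lusin type theorem, Lipschitz regularity.

## 1. INTRODUCTION

Let $L^{**}$ be the bipolar of $L(x,\xi)$ with respect to $\xi$. This paper asks when the problems
$$\inf\Big\{F(y)=\int_a^bL(y,y')\,dt:\ y\in AC([a,b],\mathbb R^N),\ y(a)=A,\ y(b)=B\Big\}\tag{$P$}$$
$$\inf\Big\{F^{**}(y)=\int_a^bL^{**}(y,y')\,dt:\ y\in AC([a,b],\mathbb R^N),\ y(a)=A,\ y(b)=B\Big\}\tag{$P^{**}$}$$
have the same value.

For continuous superlinear Lagrangians the equality is classical [17]. Cellina [12] replaced superlinearity by a weaker condition (GA). Mariconda and Treu [19, Th. 3.6] proved the equality under three hypotheses: $L$ is bounded on compact sets, is continuous in $x$, and satisfies a conical growth condition.

Recent work concerns scalar functions of several variables, which includes the case $N=1$ of $(P)$. Bertin [7] and Bertin and Huguet [8] need no growth condition. They assume local bounds on the Lagrangian and its continuity in the state, uniformly for bounded gradients. Bertin and Treu [9] allow the value $+\infty$ for Lagrangians that do not depend on the state.

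We show that no continuity of $L$ is needed, for any $N$. Our two assumptions bear on convexified integrands. The first, (LB), is a local upper bound for the bipolar of $L^++|\xi|$. The second, (MV), says roughly that wherever $L>L^{**}$, the value $L^{**}(x,\xi)$ is at least the limit of the means of $L^{**}(\cdot,\xi)$ over some family of balls shrinking to $x$. For $\xi\ne0$ it may fail on a set of points of zero length.

Theorem 3.6 states that (LB) and (MV) imply $\inf F=\inf F^{**}$. In particular the equality holds for a Borel function $L$ in each of these cases:

- $L$ is real valued and upper semicontinuous in $x$;
- $L$ is bounded above on compact sets and $L^{**}$ is upper semicontinuous in $x$;
- $L$ is extended valued and has at least linear growth, and $L^{**}$ is finite and upper semicontinuous in $x$.

Each of the first two cases contains [19, Th. 3.6]. Under (LB) alone, the two infima agree on the curves that spend no time in a suitable null set. If $N=1$, (LB) holds and $L$ has at least linear growth, then (MV) is necessary and sufficient for the equality to hold for all boundary data. Examples show that neither assumption can be dropped.

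The usual proof freezes $x$ and lets the curve oscillate among velocities that nearly realize $L^{**}(x,\xi)$. For a Borel Lagrangian these velocities may be expensive at every other point. One must instead follow Borel vector fields, which need not have integral curves. We use Alberti's Lusin type theorem for gradients [1] to follow them for all but a small fraction of the time, and we treat the remaining time by iteration. The last section applies the result to the Lipschitz regularity of minimizers under (GA).

Several other ingredients have a history. The time reparametrization comes from Alberti and Serra Cassano [4], and curves transversal to null sets from De Cecco and Palmieri [15]. Vitali coverings are used for relaxation in [7, 9, 13]. The link between measurable vector fields and families of curves tangent to them is developed in [3].

In the scalar case, integrands that are only measurable in the state were studied in [6, 11, 16], and the special role of $\xi=0$ goes back to [16]. Our statement for $N=1$ belongs to that line of work; the main novelty here is the case $N\ge2$. For Borel integrands with $p$-growth, [5] represents the relaxed functional as an integral, whose integrand need not be $L^{**}$.

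## 2. NOTATION AND PRELIMINARY RESULTS

Throughout, $L:\mathbb R^N\times\mathbb R^N\to(-\infty,+\infty]$ is Borel and
$$M(x,\xi)=\max\{L(x,\xi),0\}+|\xi|.$$
Bipolars are taken in $\xi$ and may equal $-\infty$. We write $\mathbb B(x,\rho)$ for the open ball, $\mathbb B_\rho=\mathbb B(0,\rho)$, $|E|$ for Lebesgue measure and $\mathcal H^1$ for one-dimensional Hausdorff measure. A *null set* is a Borel set of Lebesgue measure zero.

Integrals along curves are upper integrals: $\int f$ is the infimum of $\int g$ over the integrable real valued $g$ with $g\ge f$ a.e., and $\inf\emptyset=+\infty$. This agrees with the Lebesgue integral whenever the latter exists. The functionals are always computed on the interval where the curve is defined.

Let $\operatorname{co}L(x,\xi)$ be the infimum of $\sum\lambda_iL(x,\xi_i)$ over the finite convex combinations $\xi=\sum\lambda_i\xi_i$ with $\lambda_i>0$. The sets $\{\operatorname{co}L<c\}$ are analytic, so compositions of $\operatorname{co}L$ with Borel maps are Lebesgue measurable [18, Th. 21.10].

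Suppose that the convex hull of $\{L(x,\cdot)<+\infty\}$ is $\mathbb R^N$. Then $\operatorname{co}L(x,\cdot)$ is either finite and continuous or identically $-\infty$, and in both cases it equals $L^{**}(x,\cdot)$. This applies whenever one of $L(x,\cdot)$, $L^{**}(x,\cdot)$, $M^{**}(x,\cdot)$ is real valued.

**Local boundedness assumption (LB).** For every $\rho>0$ there is $C_\rho$ such that, for a.e. $x\in\mathbb B_\rho$,
$$M^{**}(x,\xi)\le C_\rho\qquad\text{for all }|\xi|\le\rho .$$

Under (LB) the functions $L^{**}(\cdot,\xi)\le M^{**}(\cdot,\xi)$ are measurable and locally essentially bounded above. Let $\mathcal D$ be the family of open balls of $\mathbb R^N$ with rational center and radius. We define
$$L^\circ(x,\xi)=\inf_{D\in\mathcal D}\ \limsup_{r\to0^+}\frac1{|D|}\int_DL^{**}(x+rh,\xi)\,dh,$$
$$m(x)=\min\Big\{\lim_{\rho\to0}\ \inf_{\mathbb B(x,\rho)}L(\cdot,0),\ \ \lim_{\rho\to0}\ \operatorname*{ess\,inf}_{\mathbb B(x,\rho)}L^{**}(\cdot,0)\Big\}.$$
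The two terms in $m(x)$ are the costs of resting near $x$ and of oscillating near $x$. Finally we set
$$\widehat L(x,\xi)=\min\{L(x,\xi),L^\circ(x,\xi)\}\quad\text{if }\xi\ne0,\qquad\widehat L(x,0)=m(x).$$
The functionals with integrands $L^\circ$ and $\widehat L$ are denoted by $F^\circ$ and $\widehat F$.

**Mean value assumption (MV).**

- i) $m(x)\le L^{**}(x,0)$ for every $x$.
- ii) There is $\Sigma\subset\mathbb R^N$ with $\mathcal H^1(\Sigma)=0$ such that $L^\circ(x,\xi)\le L^{**}(x,\xi)$ whenever $x\notin\Sigma$, $\xi\neq0$ and $L(x,\xi)>L^{**}(x,\xi)$.

**Remark 2.1.**

- i) (LB) holds if each $L(\cdot,\xi)$ is locally bounded above, because $M^{**}(x,\cdot)$ is bounded on a simplex by the values of $M(x,\cdot)$ at its vertices.
- ii) We say that $L$ has *at least linear growth* if $L\ge\alpha|\xi|-\beta$ for some $\alpha>0$, $\beta\ge0$. In this case $M\le(1+1/\alpha)(L+\beta)$, so (LB) holds if each $L^{**}(\cdot,\xi)$ is locally bounded above.
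- iii) One has $m\le L^\circ(\cdot,0)$, so (MV) follows from $L^\circ\le L^{**}$. Under (LB), this inequality holds if each $L^{**}(\cdot,\xi)$ is upper semicontinuous. It is enough that, at each $x$, the function $L^{**}(\cdot,\xi)$ be approximately continuous, or upper semicontinuous along some open cone with vertex $x$.

**Lemma 2.2.** *Assume (LB). Then $\widehat L\le\min\{L,L^\circ\}$ and $L^\circ$ is bounded above on compact sets. Moreover there is a null set $Z_0$ such that $L^\circ(x,\cdot)\le L^{**}(x,\cdot)$ for $x\notin Z_0$.*

*Proof.* The first two claims follow from the definitions. Let $\Lambda\ge L^\circ$ be the upper limit in the definition of $L^\circ$ corresponding to $D=\mathbb B_1$. It is convex in $\xi$ and never $+\infty$.

Apply Lebesgue's differentiation theorem to $\max\{L^{**}(\cdot,q),-k\}$ for $q\in\mathbb Q^N$ and $k\in\mathbb N$. For a.e. $x$ this gives $\Lambda(x,q)\le L^{**}(x,q)$ for all $q\in\mathbb Q^N$. For a.e. $x$, each side is either finite and continuous in $q$ or identically $-\infty$. Hence the inequality extends to $\mathbb R^N$. $\square$

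A curve $y$ is *transversal* to a null set $Z$ if $y(t)\notin Z$ for a.e. $t$. We shall use three standard facts about an absolutely continuous curve $y$ on $[a,b]$.

**(a)** If $\mathcal H^1(\Sigma)=0$, then $y'=0$ a.e. on $y^{-1}(\Sigma)$.

**(b)** If $Z$ is null and $\varphi$ is continuous and positive on $(a,b)$, then $y+\varphi h$ is transversal to $Z$ for a.e. $h\in\mathbb R^N$. This follows from Fubini's theorem.

**(c)** Let $\theta\ge1/2$ be measurable with $\int_a^b\theta=b-a$, and let $\sigma(t)=a+\int_a^t\theta$. Then $y_\theta=y\circ\sigma^{-1}$ is absolutely continuous, has the same end points as $y$, and satisfies $y_\theta'\circ\sigma=y'/\theta$ a.e. Thus, for any integrand $\Lambda$,
$$\int_a^b\Lambda(y_\theta,y_\theta')\,ds=\int_a^b\Lambda(y,y'/\theta)\,\theta\,dt .$$

The next lemma is essentially due to [4]. We include the proof because our integrand is not assumed to be Borel or bounded below.

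**Lemma 2.3.** *Let $\Lambda:\mathbb R^N\times\mathbb R^N\to[-\infty,+\infty)$ be bounded above on compact sets and let $y\in AC([a,b],\mathbb R^N)$. There are Lipschitz curves $y_k$ with the end points of $y$ such that $y_k\to y$ uniformly and*
$$\limsup_k\int_a^b\Lambda(y_k,y_k')\le\int_a^b\Lambda(y,y').$$

*Proof.* Fix $R>0$ such that $E=\{|y'|\le R/2\}$ has positive measure. For $k>R$ put
$$H_k=\{|y'|>k\},\qquad d_k=\int_{H_k}\big(|y'|/R-1\big).$$
Since $d_k\to0$, for large $k$ there is $E_k\subset E$ with $|E_k|=2d_k$. Let $\theta_k$ equal $|y'|/R$ on $H_k$, $1/2$ on $E_k$ and $1$ elsewhere, and let $y_k=y_{\theta_k}$. Then $|y_k'|\le k$. Also $\theta_k\to1$ in $L^1$, so $y_k\to y$ uniformly.

Let $C$ be an upper bound for $\Lambda$ on $y([a,b])\times\overline{\mathbb B}_R$, and let $g\ge\Lambda(y,y')$ be integrable. By (c),
$$\int_a^b\Lambda(y_k,y_k')\le\int_{[a,b]\setminus(H_k\cup E_k)}g+C|H_k\cup E_k|,$$
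and the right-hand side tends to $\int_a^bg$. $\square$

**Theorem 2.4.** [1, Th. 1] *Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be bounded and open, let $f:\Omega\to\mathbb R^n$ be bounded and Borel, and let $0<\varepsilon<1$. There are an open set $O\subset\Omega$ and a function $\psi\in C^1(\mathbb R^n)$ vanishing outside $\Omega$ such that*
$$|O|\le\varepsilon|\Omega|,\qquad D\psi=f\ \text{ on }\Omega\setminus O,\qquad\|D\psi\|_\infty\le c_n\varepsilon^{-1}\sup|f|,$$
*where $c_n$ depends only on $n$.*

## 3. RELAXATION

For an absolutely continuous curve $y$, let $\overline F(y)$ be the infimum of $\liminf_kF(y_k)$ over the sequences of absolutely continuous curves that have the end points of $y$ and converge to it uniformly. Define $\overline F_{\rm Lip}(y)\ge\overline F(y)$ in the same way with Lipschitz curves $y_k$. The functional $\overline F$ is lower semicontinuous for uniform convergence with fixed end points, and $\inf\overline F=\inf F$.

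We call $L$ *dominated* if $L(x,\xi)\le\omega(|\xi|)$ for all $(x,\xi)$, where $\omega:[0,\infty)\to[0,\infty)$ is non-decreasing. A dominated Lagrangian satisfies (LB), and $L^{**}=\operatorname{co}L$ everywhere. The core of the paper is the following approximation result.

**Theorem 3.1.** *Let $L$ be Borel and dominated. There is a null set $Z\subset\mathbb R^N$ such that*
$$\overline F_{\rm Lip}(y)\le F^{**}(y)$$
*for every Lipschitz curve $y$, on any compact interval, that is transversal to $Z$.*

We first outline the argument. Let $\xi_i$ be finitely many velocities that nearly realize $L^{**}(x,\xi)$. For $x$ outside a null set, there are Borel fields $v_i$, defined on a set of density one at $x$, such that $(v_i(\cdot),L(\cdot,v_i(\cdot)))$ stays close to $(\xi_i,L(x,\xi_i))$. We perturb a short polygonal line with velocities $\xi_i$ so that it follows these fields most of the time. A covering argument then assembles the pieces. The two lemmas below carry out these steps.

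**Lemma 3.2.** *Let $\kappa=2^{N+1}+2$. For every $\eta\in(0,1/2)$ there is $\delta\in(0,\eta)$ with the following property.*

*Let $r>0$ and $\Omega=(0,r)\times\mathbb B_{\eta r}$. Let $S\subset\Omega$ be Borel with $|\Omega\setminus S|\le\eta|\Omega|$, and let $w:S\to\mathbb R^N$ be Borel with $|w|\le\delta$. Then there is a Lipschitz curve $u:[0,r]\to\mathbb B_{\eta r}$, with $u(0)=u(r)=0$ and $|u'|\le2$, such that*
$$(s,u(s))\in S\qquad\text{and}\qquad u'(s)=w(s,u(s))$$
*for all $s$ outside a set of measure at most $\kappa\eta r$.*

*Proof.* Extend $w$ by zero to $\Omega$. Apply Theorem 2.4 in $\mathbb R^{1+N}$, with $\varepsilon=\eta/N$, to each field $(w_j,0,\dots,0)$, $j=1,\dots,N$. We obtain $\psi\in C^1(\mathbb R^{1+N},\mathbb R^N)$ vanishing outside $\Omega$, and an open set $O\subset\Omega$ with $|O|\le\eta|\Omega|$, such that
$$\partial_s\psi=w,\qquad D_x\psi=0\qquad\text{on }\Omega\setminus O.\tag{3.1}$$
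Moreover $\|D\psi\|_\infty\le c\,\delta/\eta$ in the operator norm, with $c=c(N)$. We choose $\delta\in(0,\eta)$ with $c\,\delta/\eta\le1/2$.

For each $s$, the map $\Psi_s(x)=x-\psi(s,x)$ is a $2$-Lipschitz $C^1$ diffeomorphism of $\mathbb R^N$. It is the identity outside $\mathbb B_{\eta r}$, so it maps this ball onto itself. For $h\in\mathbb B_{\eta r}$ put $u_h(s)=\Psi_s^{-1}(h)$. By the implicit function theorem, $u_h$ is $C^1$ and
$$u_h'=\partial_s\psi(s,u_h)+D_x\psi(s,u_h)\,u_h' .$$
Hence $|u_h'|\le1$. By (3.1), $u_h'(s)=w(s,u_h(s))$ whenever $(s,u_h(s))\in\Omega\setminus O$.

Let $E=O\cup(\Omega\setminus S)$, with sections $E_s$. By Fubini's theorem,
$$\int_{\mathbb B_{\eta r}}\big|\{s:(s,u_h(s))\in E\}\big|\,dh=\int_0^r|\Psi_s(E_s)|\,ds\le2^N|E|\le2^{N+1}\eta r\,|\mathbb B_{\eta r}| .$$
So there is $h$ for which the graph of $u_h$ lies in $E$ for a time at most $2^{N+1}\eta r$. Take
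$$u=\chi u_h,\qquad\chi(s)=\min\Big\{1,\frac s{\eta r},\frac{r-s}{\eta r}\Big\}.$$
Then $|u'|\le2$, and $u=u_h$ outside two intervals of length $\eta r$. $\square$

Let $y$ be Lipschitz on $[a,b]$ and let $g$ be real valued and integrable. We call $t\in(a,b)$ *good* if, for every $\varepsilon>0$, there are arbitrarily small $r>0$ for which some Lipschitz curve $z$ on $[t,t+r]$ satisfies
$$z(t)=y(t),\quad z(t+r)=y(t+r),\quad|z-y|\le\varepsilon,\quad F(z)\le r\,(g(t)+\varepsilon).\tag{3.2}$$

**Lemma 3.3.** *If $L$ is dominated and almost every $t$ is good, then $\overline F_{\rm Lip}(y)\le\int_a^bg$.*

*Proof.* Fix $\varepsilon>0$. Consider the intervals $[t,t+r]\subset(a,b)$ that carry a curve as in (3.2) and satisfy $rg(t)\le\int_t^{t+r}g+\varepsilon r$. They form a Vitali covering of the set of good Lebesgue points of $g$. Hence we can choose finitely many disjoint ones such that the complement $G$ of their union in $[a,b]$ satisfies
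$$\int_G\big(\omega(\|y'\|_\infty)+|g|\big)\le\varepsilon .$$
Replace $y$ by the corresponding curve on each chosen interval. The resulting Lipschitz curve $z$ has the end points of $y$, lies within $\varepsilon$ of $y$, and satisfies $F(z)\le\int_a^bg+2\varepsilon(b-a)+\varepsilon$. $\square$

*Proof of Theorem 3.1.* **The null set.** For each open ball $U\subset\mathbb R^{N+1}$ with rational center and radius, let
$$P_U=\{x:\ (\xi,L(x,\xi))\in U\text{ for some }\xi\}.$$
This set is analytic. By the Jankov–von Neumann theorem [18, Th. 18.1], there is a Lebesgue measurable map $v_U:P_U\to\mathbb R^N$ such that
$$\big(v_U(x),L(x,v_U(x))\big)\in U\qquad\text{for all }x\in P_U .$$
Choose a Borel set $Q_U\subset P_U$ with $|P_U\setminus Q_U|=0$ on which $v_U$ is Borel. Let $Z$ be a null set that contains, for every $U$, the points of $P_U$ at which $P_U$ does not have density one.

Let $y$ be Lipschitz and transversal to $Z$, and let $g\ge L^{**}(y,y')$ be integrable. Consider $t$ such that $\xi=y'(t)$ exists, $x=y(t)\notin Z$ and $g(t)\ge L^{**}(x,\xi)$. By Lemma 3.3, it suffices to show that every such $t$ is good.

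**Choice of the fields.** Fix $\varepsilon>0$. Choose a finite convex combination $\xi=\sum\lambda_i\xi_i$ such that
$$\sum\lambda_i\ell_i<g(t)+\varepsilon/2,\qquad\text{where }\ell_i=L(x,\xi_i).$$
Put $R=\max|\xi_i|$ and $K=\omega(R+3)+\max|\ell_i|$. Fix $\eta\in(0,1/2)$ with $\eta(1+\kappa K)\le\varepsilon/2$, and let $\delta$ be given by Lemma 3.2.

Choose rational balls $U_i\ni(\xi_i,\ell_i)$ of diameter less than $\delta/2$, and write $v_i=v_{U_i}$. Since $x\in P_{U_i}\setminus Z$ for each $i$, the Borel set $Q=\bigcap_iQ_{U_i}$ has density one at $x$. For $x'\in Q$ we have
$$|v_i(x')-\xi_i|\le\delta/2,\qquad L(x',v_i(x'))\le\ell_i+\eta .\tag{3.3}$$

**The curve.** For small $r$, the vector $e=(y(t+r)-x)/r-\xi$ satisfies $|e|\le\delta/2$. Partition $[0,r]$ into consecutive intervals $I_i$ of length $\lambda_ir$. Define $\gamma$ by $\gamma(0)=x$ and $\gamma'=\xi_i+e$ on $I_i$, so that $\gamma(r)=y(t+r)$. With $\Omega$ as in Lemma 3.2, set
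$$S=\{(s,p)\in\Omega:\gamma(s)+p\in Q\},$$
$$w(s,p)=v_i(\gamma(s)+p)-\xi_i-e\qquad\text{for }(s,p)\in S,\ s\in I_i .$$
Then $|w|\le\delta$. Moreover
$$|\Omega\setminus S|\le r\,|\mathbb B(x,(R+2)r)\setminus Q|=o(r^{N+1}),$$
while $|\Omega|$ is a fixed multiple of $r^{N+1}$. So for all small $r$ Lemma 3.2 provides a curve $u$.

Put $z(t+s)=\gamma(s)+u(s)$. This curve agrees with $y$ at $t$ and $t+r$, and $|z'|\le R+3$. In particular $|z-y|\le\varepsilon$ when $r$ is small.

For $s\in I_i$ outside the exceptional set of the lemma, we have $z(t+s)\in Q$ and $z'(t+s)=v_i(z(t+s))$ a.e., so (3.3) applies. On the exceptional set we use $L(z,z')\le\omega(R+3)\le\ell_i+K$. Therefore
$$F(z)\le r\sum\lambda_i\ell_i+\eta r+\kappa\eta rK\le r\,(g(t)+\varepsilon).\qquad\square$$

We now allow curves that spend time in $Z$.

**Proposition 3.4.** *If $L$ is dominated, then $\overline F_{\rm Lip}(y)\le\widehat F(y)$ for every Lipschitz curve $y$.*

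*Proof.* Let $Z$ be as in Theorem 3.1, let $g\ge\widehat L(y,y')$ be integrable, and put $C=\omega(\|y'\|_\infty+2)$. For $D\in\mathcal D$ and $n\ge1$ define
$$f_{D,n}(s)=\frac1{|D|}\int_DL^{**}(y(s)+h/n,y'(s))\,dh\le C,$$
$$g_D=\max\{g,\limsup_nf_{D,n}\},\qquad g_0=\max\{g,L(y,y')\}.$$
The countably many functions $g_0$, $g_D$ are integrable. Let $t$ be a Lebesgue point of all of them such that $\xi=y'(t)$ exists and $g(t)\ge\widehat L(x,\xi)$, where $x=y(t)$. By Lemma 3.3, it suffices to show that $t$ is good. Fix $\varepsilon>0$. At least one of the following cases occurs.

*Case 1: $L(x,\xi)\le g(t)$.* Then $g_0(t)=g(t)$, and $z=y$ satisfies (3.2) for small $r$.

*Case 2: $L^\circ(x,\xi)\le g(t)$.* Choose $D$ with $g_D(t)\le g(t)+\varepsilon$. For small $r$, the interval $I=[t,t+r]$ satisfies $\int_Ig_D\le r(g(t)+2\varepsilon)$. Choose a compact interval $I'$ in the interior of $I$ with
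$$\int_{I\setminus I'}(C+|g_D|)\le\varepsilon r .$$
Let $\varphi:I\to[0,1]$ be Lipschitz, equal to $1$ on $I'$, and zero exactly at the ends of $I$. Put $y_{n,h}=y+\varphi h/n$ on $I$.

For large $n$ and all $h\in D$, we have $|y_{n,h}-y|\le\varepsilon/2$ and $|y_{n,h}'|\le\|y'\|_\infty+1$. Fubini's theorem and Fatou's lemma give
$$\limsup_n\frac1{|D|}\int_DF^{**}(y_{n,h})\,dh\le\int_{I'}g_D+C|I\setminus I'|\le r(g(t)+3\varepsilon).$$
By (b), there are a large $n$ and $h\in D$ such that $y_{n,h}$ is transversal to $Z$ and $F^{**}(y_{n,h})<r(g(t)+4\varepsilon)$. Theorem 3.1, applied to $y_{n,h}$, yields (3.2) with $4\varepsilon$ in place of $\varepsilon$.

*Case 3: $\xi=0$ and $m(x)\le g(t)$.* Fix $\eta\in(0,1/2)$ with $2\eta(C+|g(t)|)\le\varepsilon$. For small $r$ we have $|y-x|\le\eta r$ on $[t,t+r]$. By the definition of $m$, there is $x'\in\mathbb B(x,\eta r)$ such that
$$L(x',0)<g(t)+\varepsilon,\qquad\text{or else}\qquad x'\notin Z\ \text{ and }\ L^{**}(x',0)<g(t)+\varepsilon .$$
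On $[t+\eta r,t+r-\eta r]$ we take the constant curve $x'$ in the first alternative, and its approximation from Theorem 3.1 in the second. Either way we obtain a Lipschitz loop based at $x'$, contained in $\mathbb B(x',r)$, of cost at most $(1-2\eta)r(g(t)+\varepsilon)$.

On the two remaining intervals we join $x$ to $x'$ and $x'$ to $y(t+r)$ affinely, with speed at most $2$. The total cost is at most
$$(1-2\eta)r(g(t)+\varepsilon)+2\eta rC\le r(g(t)+2\varepsilon),$$
and the curve stays within $2r$ of $y$.

Since $\varepsilon$ is arbitrary, $t$ is good in all cases. $\square$

The next result removes the domination hypothesis. It shows that, under (LB), the parts of a curve on which $L$ is large can be rebuilt at a controlled cost.

**Proposition 3.5.** *Assume (LB) and let $\rho>0$. There is a non-decreasing $\omega:[0,\infty)\to[1,\infty)$ such that every Lipschitz curve $y:[a,b]\to\mathbb B_\rho$ satisfies*
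$$\overline F(y)\le\int_a^b\min\{L(y,y'),\omega(|y'|)\}\,dt .$$

*Proof.* By (LB) there are a null set $Z_1$ and a non-decreasing function $\omega$, with $\omega(s)\ge1+s$, such that
$$M^{**}(x,\xi)\le\omega(s)-1\qquad\text{for }x\in\mathbb B_\rho\setminus Z_1,\ |\xi|\le s+1.\tag{3.4}$$

**Step 1.** *Let $J$ be a compact interval, $\gamma:J\to\mathbb B_\rho$ a Lipschitz curve and $\tau>0$. There are a Lipschitz curve $z:J\to\mathbb B_\rho$ with the end points of $\gamma$, and an open set $G\subset\operatorname{int}J$, such that*
$$|z-\gamma|\le\tau,\qquad\int_{J\setminus G}M(z,z')\le\int_J\omega(|\gamma'|),\qquad\int_G\omega(|z'|)\le\tau .\tag{3.5}$$

Put $e=\int_J\omega(|\gamma'|)$ and $k=2e/\tau$. The Lagrangian $M_k=\min\{M,k\omega(|\xi|)\}$ is Borel, non-negative and dominated. Let $Z$ be its null set from Theorem 3.1.

By (b), there is $h$ with $|h|\le1$ such that $\tilde\gamma=\gamma+\operatorname{dist}(\cdot,\partial J)\,h$ is transversal to $Z\cup Z_1$, takes values in $\mathbb B_\rho$, and lies within $\tau/2$ of $\gamma$. By (3.4),
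$$\int_JM_k^{**}(\tilde\gamma,\tilde\gamma')\le e-|J|<e .$$
Theorem 3.1 then gives a Lipschitz curve $z:J\to\mathbb B_\rho$, with the same end points, such that $|z-\gamma|\le\tau$ and $\int_JM_k(z,z')\le e$.

The set $H=\{M(z,z')>k\omega(|z'|)\}$ satisfies $\int_H\omega(|z'|)\le e/k=\tau/2$. Since $\omega(|z'|)$ is bounded, there is an open set $G$ with $H\cap\operatorname{int}J\subset G\subset\operatorname{int}J$ and $\int_G\omega(|z'|)\le\tau$. On $J\setminus G$ we have $M(z,z')=M_k(z,z')$ a.e., and (3.5) follows.

**Step 2.** Let $c>\int_a^b\min\{L(y,y'),\omega(|y'|)\}$ be a real number and let $\varepsilon>0$. Approximate the set $\{L(y,y')>\omega(|y'|)\}$ from outside by a decreasing sequence of open sets. By monotone convergence, there is an open set $G_0\subset(a,b)$ such that
$$\int_{[a,b]\setminus G_0}L(y,y')+\int_{G_0}\omega(|y'|)<c .$$

Starting from $z_0=y$, we construct absolutely continuous curves $z_n:[a,b]\to\mathbb B_\rho$ and decreasing open sets $G_n$. Each $z_n$ will be Lipschitz on the closure of every component of $G_n$, and $e_n=\int_{G_n}\omega(|z_n'|)$ will be finite.

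Given $z_n$ and $G_n$, apply Step 1 to $z_n$ on the closure $J$ of each component of $G_n$, with numbers $\tau_J$ whose sum is at most $\varepsilon2^{-n-1}$. Let $z_{n+1}$ be the new curve on each $J$, and let $z_{n+1}=z_n$ outside $G_n$. Let $G_{n+1}$ be the union of the new open sets.

Since $|\xi|\le M(x,\xi)$ and $s\le\omega(s)$, (3.5) gives
$$\sum_J\int_J|z_{n+1}'-z_n'|\le2e_n+\varepsilon2^{-n-1}.$$
Thus $z_{n+1}-z_n$ is the sum of a series converging in $W_0^{1,1}(a,b)$, and $z_{n+1}$ is absolutely continuous. Moreover
$$\|z_{n+1}-z_n\|_\infty\le\varepsilon2^{-n-1},\qquad e_{n+1}\le\varepsilon2^{-n-1},\qquad\int_{G_n\setminus G_{n+1}}M(z_{n+1},z_{n+1}')\le e_n .$$

It follows that $z_n$ converges in $W^{1,1}$ to a curve $z$ that has the end points of $y$ and satisfies $|z-y|\le\varepsilon$. Outside $G_n$ we have $z=z_n$, and hence $z'=z_n'$ a.e. Also $|G_n|\le e_n\to0$. Since $L\le M$,
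$$F(z)\le\int_{[a,b]\setminus G_0}L(y,y')+\sum_{n\ge0}e_n\le c+\varepsilon .\qquad\square$$

We can now prove the main result. The interval and the boundary data are arbitrary.

**Theorem 3.6.** *Let $L:\mathbb R^N\times\mathbb R^N\to(-\infty,+\infty]$ be Borel and satisfy (LB).*

- *i) For every absolutely continuous curve $y$ one has $\overline F(y)\le\widehat F(y)$. Consequently $\inf F=\inf\widehat F<+\infty$.*
- *ii) If (MV) also holds, then $\overline F(y)\le F^{**}(y)$ for every absolutely continuous curve $y$, and*
$$\inf F=\inf F^{**}.$$

*Proof.* i) First let $y$ be Lipschitz, with values in some ball $\mathbb B_\rho$, and take $\omega$ from Proposition 3.5. The Lagrangian $L_\omega=\min\{L,\omega(|\xi|)\}$ is dominated. Since $L_\omega\le L$, we have $\widehat{L_\omega}\le\widehat L$. By Proposition 3.4, there are Lipschitz curves $y_k$ with the end points of $y$, converging uniformly to $y$, such that
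$$\limsup_k\int_a^bL_\omega(y_k,y_k')\le\widehat F(y).$$
For large $k$ they lie in $\mathbb B_\rho$, so Proposition 3.5 gives $\overline F(y_k)\le\int_a^bL_\omega(y_k,y_k')$. By lower semicontinuity, $\overline F(y)\le\widehat F(y)$.

By Lemma 2.2, $\widehat L$ is bounded above on compact sets. Lemma 2.3 and lower semicontinuity therefore extend the inequality to all absolutely continuous curves. Since $\widehat L\le L$,
$$\inf F=\inf\overline F\le\inf\widehat F\le\inf F.$$
Finally, $\widehat F<+\infty$ on the affine curve from $A$ to $B$.

ii) By (MV), $\widehat L\le L^{**}$ outside $\Sigma\times(\mathbb R^N\setminus\{0\})$. By (a), $\widehat F(y)\le F^{**}(y)$ for every $y$. The conclusion follows from i) and $F^{**}\le F$. $\square$

**Corollary 3.7.** *For a Borel function $L$, each of the following conditions implies $\inf F=\inf F^{**}$.*

- *i) $L$ is real valued and each $L(\cdot,\xi)$ is upper semicontinuous.*
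- *ii) $L$ is bounded above on compact sets and each $L^{**}(\cdot,\xi)$ is upper semicontinuous.*
- *iii) $L$ has at least linear growth and each $L^{**}(\cdot,\xi)$ is real valued and upper semicontinuous.*

*Proof.* In case i), $L^{**}(\cdot,\xi)=\operatorname{co}L(\cdot,\xi)$ is an infimum of upper semicontinuous functions, so it is upper semicontinuous. In all three cases Remark 2.1 now gives (LB) and (MV). $\square$

Without (MV), any gap between the two infima is caused by curves that spend a positive time in one fixed null set.

**Corollary 3.8.** *Assume (LB) and let $Z_0$ be as in Lemma 2.2. For every null set $Z\supset Z_0$ and all boundary data,*
$$\inf\{F(y):y\text{ transversal to }Z\}=\inf\{F^{**}(y):y\text{ transversal to }Z\}=\inf F^\circ .$$
*In particular $\inf F^{**}\le\inf F\le\inf F^\circ$.*

*Proof.* Call the first two infima $i_1$ and $i_2$. Lemma 2.2 gives $\inf F^\circ\le i_2\le i_1$. Redefine $L$ as $+\infty$ on $Z\times\mathbb R^N$. This preserves (LB) and $L^\circ$, and the value of the new problem $(P)$ is $i_1$. Theorem 3.6 i) and Lemma 2.2, applied to the new Lagrangian, give $i_1\le\inf F^\circ$. $\square$

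For $N=1$, part ii) of (MV) holds automatically with $\Sigma=Z_0$, and part i) is the exact condition.

**Corollary 3.9.** *Let $N=1$ and assume (LB). If*
$$m(x)\le L^{**}(x,0)\qquad\text{for every }x\in\mathbb R,\tag{3.6}$$
*then $\inf F=\inf F^{**}$ for all $a<b$ and all $A,B$. If $L$ has at least linear growth, the converse is also true.*

*Proof.* Only the converse needs a proof. Suppose that $L^{**}(x_0,0)<c<m(x_0)$. On some interval $V=[x_0-\rho,x_0+\rho]$ we then have $L(\cdot,0)\ge c$ everywhere and $L^{**}(\cdot,0)\ge c$ almost everywhere.

For a.e. $x\in V$, the convex function $L^{**}(x,\cdot)$ is bounded on $[-1,1]$, uniformly in $x$. Its right derivative at $0$ therefore agrees a.e. in $V$ with a bounded Borel function $p(x)$. The inequality
$$L(x,\xi)\ge c+p(x)\xi$$
holds for all $\xi$ at a.e. $x\in V$, and for $\xi=0$ at every $x\in V$.

Take $A=B=x_0$ and put $\tau=b-a$. If an admissible curve $y$ stays in $V$, then (a) and the change of variables formula give
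$$F(y)\ge c\tau+\int_a^bp(y)y'\,dt=c\tau .$$
If $y$ leaves $V$, then $F(y)\ge\alpha\rho-\beta\tau$, which exceeds $c\tau$ for small $\tau$. For such $\tau$,
$$\inf F\ge c\tau>\tau L^{**}(x_0,0)\ge\inf F^{**}.\qquad\square$$

Our first example shows how irregular $L$ may be.

**Example 3.10.** Let $v:\mathbb R^N\to\mathbb R^N$ be any Borel map and let $0<c\le+\infty$. Put $L(x,\xi)=|\xi|^2$ if $\xi-v(x)\in\mathbb Q^N$, and $L(x,\xi)=|\xi|^2+c$ otherwise. Then $L^{**}=|\xi|^2$, and Corollary 3.7 iii) gives
$$\inf F=|B-A|^2/(b-a).$$
For $c=+\infty$, this value is approached by curves from $A$ to $B$ that satisfy $y'-v(y)\in\mathbb Q^N$ almost everywhere.

We turn to the sharpness of the assumptions. In [19, Ex. 3.7], part i) of (MV) fails at a single point and the two infima differ. The next example shows that the set $\Sigma$ in part ii) cannot be allowed to have finite positive length.

**Example 3.11.** Let $N=2$ and $\Sigma=[0,1]\times\{0\}$. Define
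$$L(x,\xi)=|\xi|^2+\mathbf 1_{\{x\notin\Sigma\}}+\mathbf 1_{\{\xi_1\ne0,\ \xi_2=0\}},$$
so that $L^{**}(x,\xi)=|\xi|^2+\mathbf 1_{\{x\notin\Sigma\}}$. Both (LB) and (MV) hold, except that $\mathcal H^1(\Sigma)=1$.

Take $[a,b]=[0,1]$, $A=(0,0)$ and $B=(1,0)$. The affine curve gives $\inf F^{**}\le1$. For an admissible curve $y$, let $s=|\{y'\ne0\}|>0$. Since $y_2'=0$ a.e. on $y^{-1}(\Sigma)$, at least one of the two indicators equals $1$ a.e. on $\{y'\neq0\}$. The Cauchy–Schwarz inequality then gives $F(y)\ge1/s+s\ge2$.

Finally, in the absence of coercivity, (LB) cannot be replaced by a bound on $L^{**}$.

**Example 3.12.** Let $N=2$, $w(s)=1/|s|$ for $s\ne0$ and $w(0)=0$. Put
$$L(x,\xi)=\max\{w(x_2)|\xi_2|-|\xi_1|,\,0\}.$$
For large $k$, $L(x,\cdot)$ vanishes at both points $\xi\pm(k,0)$. Hence $L^{**}\equiv0$. However, every absolutely continuous curve from $(0,0)$ to $(0,1)$ satisfies
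$$F(y)+\int_a^b|y_1'|\ge\int_a^bw(y_2)|y_2'|\ge\int_0^1w=+\infty .$$
Thus $\inf F=+\infty$, while $\inf F^{**}=0$.

## 4. LIPSCHITZ REGULARITY OF THE MINIMA OF $(P)$

For Borel Lagrangians, Lipschitz regularity of minimizers is known under superlinearity [14] and under growth conditions on the restrictions of $L(x,\cdot)$ to rays [10, 20]. The condition of Cellina [12], in the form used in [19], involves only the bipolar.

**Growth assumption (GA).** $L^{**}$ is real valued, and there are subgradients $p(x,\xi)\in\partial L^{**}(x,\xi)$ such that
$$p(x,\xi)\cdot\xi-L^{**}(x,\xi)\to+\infty\qquad\text{as }|\xi|\to\infty,$$
uniformly for $x$ in compact sets.

Under (GA), regularity was obtained in [12] for continuous $L$, and in [19, Th. 4.3] for $L$ continuous in $x$. As in those papers, we pass to $(P^{**})$, where the usual reparametrization argument applies.

**Theorem 4.1.** *Let $L$ be Borel and satisfy (LB), (MV) and (GA). Then every minimizer $y$ of $(P)$ with $F(y)$ finite is Lipschitz. In particular, this holds under (GA) and any one of the conditions of Corollary 3.7.*

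*Proof.* By Theorem 3.6, $F^{**}(y)\le F(y)=\inf F^{**}$. So $y$ minimizes $(P^{**})$ and $L^{**}(y,y')$ is integrable. Since $L^{**}$ is real valued, there is $K>0$ such that the measurable set
$$E=\big\{|y'|\le K,\ \ \tfrac12L^{**}(y,2y')-L^{**}(y,y')\le K\big\}$$
has positive measure. By convexity and (GA), there is $R>K$ such that, for $x\in y([a,b])$ and $|\xi|>R$,
$$2L^{**}(x,\xi/2)-L^{**}(x,\xi)\le L^{**}(x,\xi/2)-p(x,\xi/2)\cdot\xi/2\le-2K-1 .$$

Suppose that $\{|y'|>R\}$ has positive measure. Choose $H\subset\{|y'|>R\}$ and $E'\subset E$ with $|E'|=2|H|>0$. Let $\theta$ equal $2$ on $H$, $1/2$ on $E'$ and $1$ elsewhere. By (c), the curve $y_\theta$ is admissible and
$$F^{**}(y_\theta)\le F^{**}(y)+K|E'|-(2K+1)|H|<F^{**}(y),$$
a contradiction. Hence $|y'|\le R$ almost everywhere. $\square$

## REFERENCES

[1] G. Alberti, A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991) 110–118.

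[2] G. Buttazzo, *Semicontinuity, relaxation and integral representation in the calculus of variations*. Pitman Res. Notes Math. Ser. **207** (1989). (General background.)

[3] G. Alberti and A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.* **26** (2016) 1–66.

[4] G. Alberti and F. Serra Cassano, Non-occurrence of gap for one-dimensional autonomous functionals, in *Calculus of variations, homogenization and continuum mechanics* (Marseille, 1993). Ser. Adv. Math. Appl. Sci. **18**, 1–17.

[5] M. Amar, G. Bellettini and S. Venturini, Integral representation of functionals defined on curves of $W^{1,p}$. *Proc. R. Soc. Edinb. Sect. A* **128** (1998) 193–217.

[6] L. Ambrosio, Relaxation of autonomous functionals with discontinuous integrands. *Ann. Univ. Ferrara* **34** (1988) 21–47.

[7] T. Bertin, Integral representations of lower semicontinuous envelopes and Lavrentiev phenomenon for non continuous Lagrangians. *Nonlinear Anal. Real World Appl.* **86** (2025) 104414.

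[8] T. Bertin and P. Huguet, *Relaxation of non-convex integral functionals in the multidimensional scalar case*. arXiv:2510.07085 (2025).

[9] T. Bertin and G. Treu, *Relaxation for highly discontinuous, possibly unbounded, integral functionals*. arXiv:2510.17577 (2025).

[10] P. Bettiol and C. Mariconda, A new variational inequality in the calculus of variations and Lipschitz regularity of minimizers. *J. Differential Equations* **268** (2020) 2332–2367.

[11] G. Buttazzo and A. Leaci, Relaxation results for a class of variational integrals. *J. Funct. Anal.* **61** (1985) 360–377.

[12] A. Cellina, The classical problem of the calculus of variations in the autonomous case: relaxation and Lipschitzianity of solutions. *Trans. Amer. Math. Soc.* **356** (2004) 415–426.

[13] M. Csörnyei, B. Kirchheim, T.C. O'Neil, D. Preiss and S. Winter, Universal singular sets in the calculus of variations. *Arch. Ration. Mech. Anal.* **190** (2008) 371–424.

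[14] G. Dal Maso and H. Frankowska, Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois–Reymond necessary conditions, and Hamilton–Jacobi equations. *Appl. Math. Optim.* **48** (2003) 39–66.

[15] G. De Cecco and G. Palmieri, LIP manifolds: from metric to Finslerian structure. *Math. Z.* **218** (1995) 223–237.

[16] E. De Giorgi, G. Buttazzo and G. Dal Maso, On the lower semicontinuity of certain integral functionals. *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* **74** (1983) 274–282.

[17] I. Ekeland and R. Témam, *Convex analysis and variational problems*. Classics Appl. Math. **28**, SIAM (1999).

[18] A.S. Kechris, *Classical descriptive set theory*. Grad. Texts in Math. **156**, Springer (1995).

[19] C. Mariconda and G. Treu, A relaxation result for autonomous integral functionals with discontinuous non-coercive integrand. *ESAIM: COCV* **10** (2004) 201–210.

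[20] C. Mariconda and G. Treu, Lipschitz regularity of the minimizers of autonomous integral functionals with discontinuous non-convex integrands of slow growth. *Calc. Var. Partial Differential Equations* **29** (2007) 99–117.
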